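# Sharp limits on the cancellation of process motifs in network inference from linear stochastic processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise edge measures infer a network from lagged covariances by cancelling unwanted process motifs, such as confounding and reverse causation. We determine how far this approach can go when a measure may examine $r$ nodes at a time. We consider exact steady-state covariances of linear Gaussian dynamics on directed networks. We assume no transmission delays, independent noise of equal and known variance, and a known ratio $z$ of sampling period to characteristic time.

For the best matrix polynomial of degree $r-1$ in the lagged covariances, the shortest uncancelled motif has length exactly $m=2r-2$ in the Ornstein–Uhlenbeck process and $m=4r-5$ in the order-1 vector-autoregressive model. In every stochastic difference model strictly between these two, the length is $m=(r-1)(r+4)/2$. Over weighted networks of spectral norm at most $\epsilon$, the smallest worst-case bias of any $r$-node measure, however nonlinear, has order $\epsilon^m$ as $\epsilon\to0$. At fixed $\epsilon<1$, the bias is $\theta^{r^2/2+O(r\log r)}$ if $\theta:=z\epsilon/(1-z)$ lies in $(0,1)$, and it is at least $e^{-O(r\log r)}$ if $\theta>1$.

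## I. Introduction

Researchers in neuroscience, genetics, and finance often decide whether two variables interact by examining their time series together with those of a few other variables. Such methods are easy to use and to interpret, but signals that travel through the rest of the network bias them. It is therefore useful to know how much of this bias a better method could remove.

Schwarze, Ichinaga, and Brunton [1] described the bias in terms of *process motifs*, which are the patterns of walks that contribute to a lagged covariance. They studied a model that interpolates between the Ornstein–Uhlenbeck process (OUP) and a vector-autoregressive (VAR) model. For this model, they proposed two pairwise edge measures (PEMs). One cancels the shortest confounder motif, and the other cancels reverse causation. They called a measure *ideal* if the direct edge is the only motif that contributes to it, and they knew of no ideal PEM.

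Several results are known for special networks. In a VAR(1) model with symmetric coupling and isotropic noise, the difference of the lag-1 and lag-3 covariances is ideal [2,3]. Simple covariance measures are consistent on large undirected random graphs [4], and correlations reveal the skeleton of a fixed diffusive network at weak coupling [5]. Pairwise Granger tests recover certain acyclic networks, although cancellations can hide an edge from them [6]. Other studies concern the limits of pairwise dependence in spin and epidemic models [7] and of low-order conditional independence [8]. For the inverse Ising problem, small-correlation and cluster expansions give corrections from successively larger groups of variables [9,10]. We know of no earlier result that determines the smallest bias attainable from groups of $r$ nodes in a directed network.

We study this bias in the limit of infinite data, for the delay-free model of Ref. [1] with known time scale and noise strength. We show that polynomials in lagged covariance matrices are optimal for every finite window of lags, and we find the exact length up to which they can cancel motifs. No fixed $r$ gives an ideal measure. Each additional node increases the length by two in the OUP and by four in the VAR(1) model. In the interpolating model, the length grows *quadratically* in $r$, so this model behaves unlike either of its limits.

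In Section II, we describe the dynamics and their motifs. In Section III, we define $r$-node measures and reduce them to polynomials. We give the cancellation lengths in Section IV and the resulting bias in Section V. We discuss limitations in Section VI. The appendices contain the proofs.

## II. Linear stochastic systems and process motifs

In Subsection II A, we put the models of Ref. [1] in a common form. In Subsection II B, we represent motifs by words.

### A. Dynamics

A network is a real $n\times n$ matrix $W$, where $W_{ij}$ is the weight of the edge from $j$ to $i$. We absorb the coupling strength into $W$. For $0<\epsilon<1$, let $\mathcal W_\epsilon$ be the set of networks of all sizes with spectral norm $\|W\|\le\epsilon$.

Let $z=\Delta t/\tau\in(0,1]$ be the sampling period in units of the characteristic time, and put $a=1-z$. The order-1 stochastic delay-difference (SDD) model is
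$$\mathbf x_{t+1}=K\mathbf x_t+\mathbf e_t,\qquad K=aI+zW, \tag{1}$$
where we scale the independent Gaussian vectors $\mathbf e_t$ to have covariance $I$. The case $z=1$ is the VAR(1) model. The steady-state covariance $S$ solves
$$S=I+KSK^T, \tag{2}$$
and the lagged covariances are $S^{(p)}=K^pS$ and $S^{(-p)}=(S^{(p)})^T$ for $p\ge0$.

We use $z=0$ to denote the OUP $d\mathbf x=(W-I)\mathbf x\,dt+\sqrt2\,d\mathbf w$. Let $\Sigma$ be its steady-state covariance, and put $\Sigma=z(2-z)S$ for $z>0$. In all cases,
$$\Sigma=I+\alpha(W\Sigma+\Sigma W^T)+\beta W\Sigma W^T,\qquad \alpha=\frac{1-z}{2-z},\quad\beta=\frac z{2-z}. \tag{3}$$

For $p\ge0$, define $C_p=W^p\Sigma$ and $C_{-p}=C_p^T$. If $z>0$, the matrices $C_0,\dots,C_N$ and $S^{(0)},\dots,S^{(N)}$ are fixed linear combinations of each other. If $z=0$, the covariance at lag $t\ge0$ is $e^{-t}\sum_{p\ge0} t^pC_p/p!$. In either case, the entries of all $C_p$ on a set of nodes are equivalent to the joint law of the time series of these nodes.

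### B. Process motifs as words

Let the noncommuting letters $X$ and $Y$ stand for $W$ and $W^T$. The word $X$ is the direct edge, $Y$ is reverse causation, and $XY$ is a confounder. The motifs of Ref. [1] are the words $X^pY^q$. Products of covariance matrices also involve concatenations of these, so we call every word a motif. A *source* of a word is an occurrence of $XY$ in it. A *run* is a maximal block of equal letters.

Iterating Eq. (3) gives a series $\Sigma=\sum c_{pq}X^pY^q$ with $c_{pq}\ge0$. It converges absolutely on $\mathcal W_\epsilon$, because $2\alpha+\beta=1$ and
$$\sum c_{pq}\epsilon^{p+q}=(1-2\alpha\epsilon-\beta\epsilon^2)^{-1}.$$
The *order* of a series, written $\operatorname{ord}$, is the length of its shortest word with a nonzero coefficient. Transposition reverses each word and exchanges the two letters.

## III. Network inference via $r$-node edge measures

Fix $r\ge2$ and a window $N\le\infty$. The *profile* of a tuple of nodes is the restriction of the matrices $C_p$, $|p|\le N$, to the tuple. The *deck* of a pair $i\ne j$ is the multiset of profiles of all tuples $(i,j,u_1,\dots,u_{r-2})$, with repeated nodes allowed. An *$r$-node edge measure* is any function $f$ of the deck. We do not require it to be continuous or efficiently computable.

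For $r=2$, this definition includes the infinite-data values of the PEMs of Ref. [1], bivariate Granger causality, and transfer entropy. For larger $r$, it includes versions that condition on up to $r-2$ other nodes and then sum, maximize, or minimize over the conditioning sets.

The smallest worst-case bias is
$$\mathcal E_{r,N}=\inf_f\ \sup_{W\in\mathcal W_\epsilon}\ \max_{i\ne j}|f_{ij}-W_{ij}|,\qquad \mathcal E_r:=\mathcal E_{r,\infty}.$$

We write $k=r-1$ throughout. Let $\mathcal D_k$ be the linear span of all products of at most $k$ factors $C_p$, including the empty product. Let $\mathcal D_{k,N}$ be the subspace that uses only $|p|\le N$. An entry of such a product is a sum over at most $r-2$ intermediate nodes. Every member of $\mathcal D_k$ therefore defines an $r$-node measure. These polynomial measures are optimal.

**Theorem 1.** *For all $z\in[0,1]$, $\epsilon\in(0,1)$, $r\ge2$, and $N<\infty$,*
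$$\mathcal E_{r,N}=\inf_{F\in\mathcal D_{k,N}}\ \sup_{W\in\mathcal W_\epsilon}\|F(W)-W\|.$$

We prove Theorem 1 in Appendix A. The proof constructs an edge whose endpoints cannot be joined by a chain of fewer than $r$ correlated pairs.

## IV. From process motifs to optimal edge measures

In Subsection IV A, we state how many motifs a polynomial measure can cancel. In Subsection IV B, we give examples and explain the role of slow mean-reversion.

### A. The shortest uncancelled motif

**Theorem 2.** *For every $k\ge1$, the maximum of $\operatorname{ord}(F-X)$ over $F\in\mathcal D_k$ is*
$$m=\begin{cases}2k,& z=0,\\ k(k+5)/2,&0<z<1,\\ 4k-1,&z=1.\end{cases} \tag{4}$$

We construct the measures in Appendix B and prove their optimality in Appendix C. The first values of $m$ are as follows.

| Nodes $r$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| OUP | 2 | 4 | 6 | 8 | 10 |
| SDD with $0<z<1$ | 3 | 7 | 12 | 18 | 25 |
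| VAR(1) | 3 | 7 | 11 | 15 | 19 |

For comparison, truncating the regression formula $W=C_1\Sigma^{-1}$ gives
$$C_1\sum_{l<k}(1-\Sigma)^l=X-X(1-\Sigma)^k.$$
Its error has order $k+1$ for $z<1$ and order $2k+1$ for $z=1$.

The obstruction in Theorem 2 already occurs in unweighted networks. Suppose that a nonempty word $w$ survives in $F-X$. Take the oriented path that spells $w$, with coupling $\epsilon$ on every edge. The error between its end nodes has exact order $\epsilon^{|w|}$.

### B. Examples

Equation (2) gives
$$(1+2a^2)S^{(1)}-aS^{(2)}-a(2+a^2)S^{(0)}+a^2S^{(-1)}=-aI+zW+z^3W^2SW^T.$$
For $z>0$, a single PEM thus cancels confounding, reverse causation, and all other unwanted motifs of length at most two. For $z=1$, an optimal three-node measure is
$$S^{(1)}-S^{(2)}S^{(-1)}+S^{(3)}S^{(-2)}=W+W^2(WS-SW)S(W^T)^2,$$
whose error has order seven.

The quadratic growth in Eq. (4) comes from another consequence of Eq. (2),
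$$K^{-1}=K^{-1}S-SK^T. \tag{5}$$
If $0<z<1$, then $K^{-1}=a^{-1}\sum_p(-zW/a)^p$ is a power series in $W$. The right-hand side of Eq. (5) is then a linear series in the lagged covariances. With $c$ factors, one can use powers of $K^{-1}$ to match any power series in $W$ through degree $c$. Our construction does this for $c=k,k-1,\dots,1$, and the gains add up.

## V. The smallest achievable bias

We first consider weak coupling at fixed $r$, and then large $r$ at fixed coupling. We prove both results in Appendix D.

### A. Dependence on the coupling strength

**Theorem 3.** *Fix $z\in[0,1]$ and $r\ge2$, and let $m$ be as in Eq. (4). There are constants $c_1,c_2>0$ such that, for $0<\epsilon\le1/2$,*
$$c_1\epsilon^m\le\mathcal E_r\le c_2\epsilon^m.$$
*Moreover, $\mathcal W_\epsilon$ contains a network with nonnegative weights and no self-loops in which an edge of weight at least $c_1\epsilon^m$ and a non-edge have identical decks for $N=\infty$.*

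Every $r$-node measure gives this edge and this non-edge the same score. No threshold separates them, even if one knows the number of edges.

### B. Dependence on the sampling period

**Theorem 4.** *Fix $\epsilon\in(0,1)$ and $z\in[0,1]$, and let $r\to\infty$.*

*(a) If $0<z<1/(1+\epsilon)$ and $\theta=z\epsilon/(1-z)$, then*
$$\log\mathcal E_r=\tfrac12r^2\log\theta+O(r\log r).$$

*(b) If $z=0$ or $z>1/(1+\epsilon)$, then $e^{-O(r\log r)}\le\mathcal E_r\le e^{-\Omega(r)}$.*

A short recursion attains the rate in (a). Put $b=a(1-\theta^2)$ and $\xi=I-bK^{-1}$. Starting from $\hat K_0=bI$, define
$$\hat K_c=b\sum_{l=0}^c\xi^l+K\xi^{c+1}S-\big(K^2\xi^{c+1}S\big)\hat K_{c-1}^T. \tag{6}$$
Each of $\xi$, $K\xi^{c+1}S$, and $K^2\xi^{c+1}S$ is a convergent linear combination of $I$ and lagged covariances, with known coefficients. The estimate of $W$ is $(\hat K_k-aI)/z$.

For example, let $z=0.5$ and $\epsilon=0.9$, which are the default values in Ref. [1]. The optimal bias is then $0.9^{\,r^2/2+O(r\log r)}$. Note that we bound the spectral norm, whereas the simulations in Ref. [1] normalize the spectral radius.

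Part (a) also gives exact recovery of unweighted networks. If $A$ is a nonzero adjacency matrix and $W=\epsilon A/\|A\|$, every edge has weight at least $\epsilon/n$. In the regime of (a), a measure with
$$r=(1+o(1))\sqrt{2\log n/\log(1/\theta)}$$
therefore ranks all edges above all non-edges in every such directed network.

## VI. Discussion

We have determined how far the motif corrections of Ref. [1] can be extended in the delay-free model. For $0<z<1$, each of the two proposed PEMs leaves an unwanted motif of length at most two. The best pairwise measure has error of order three, three nodes give order seven, and $r$ nodes give order $(r-1)(r+4)/2$. Nonlinear functions of the same information cannot improve these orders in the worst case over weighted networks.

Our results concern bias. The coefficients of our measures can be large, and we make no claim about their sampling error or computation time. Regression on all nodes has no bias in the infinite-data limit. It is not an $r$-node measure for fixed $r$, and neither in general are algorithms that pass intermediate results between different pairs. The quadratic gain also relies on the isotropic noise in Eq. (1). An exactly sampled OUP generally has correlated innovations, and it obeys the lower bounds for $z=0$.

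Three questions remain open. We have not closed the logarithmic gap in Theorem 4(b) or found the rate at $z=1/(1+\epsilon)$. Our indistinguishable pairs lie in weighted networks, so nonlinear measures might do better when all weights are known to be equal. Finally, we do not know the cancellation lengths for models with transmission delays.

## Appendix A: Networks with indistinguishable pairs

We combine three classical ideas: the duality argument of optimal recovery [11], the use of orthogonal invariance and Krylov spaces in lower bounds [12], and sign twists that small sets of nodes cannot detect [13].

Call a network *layered* if its nodes have levels in $\{0,\dots,r\}$ such that $(C_p)_{uv}=0$ whenever $|p|\le N$ and the levels of $u$ and $v$ differ by at least two.

**Lemma 1.** *Let $N<\infty$, $\mathcal C\subseteq\mathcal W_\epsilon$, and*
$$0<\delta<\delta_*:=\inf_{F\in\mathcal D_{k,N}}\sup_{W\in\mathcal C}\|F(W)-W\|.$$
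*There is a layered network with $W_{ij}=\delta$, where $j$ has level $0$ and $i$ has level $r$. It is orthogonally similar to a direct sum of at most $\dim\mathcal D_{k,N}+2$ members of $\mathcal C$.*

*Proof.* Take a basis $F_1,\dots,F_D$ of $\mathcal D_{k,N}$. Let $Z\subset\mathbb R^{D+1}$ be the convex hull of the points
$$\big(\mathbf u^TW\mathbf v,\ \mathbf u^TF_1(W)\mathbf v,\dots,\mathbf u^TF_D(W)\mathbf v\big),$$
where $W\in\mathcal C$ and $\mathbf u,\mathbf v$ are unit vectors. Its support function at $(t,t_1,\dots,t_D)$ is
$$\sup_{W\in\mathcal C}\Big\|tW+\sum_l t_lF_l(W)\Big\|\ge|t|\delta_*.$$
Thus $(\delta_*,0)$ lies in the closure of $Z$. Since $Z=-Z$, the origin lies in the relative interior of $Z$, and hence $(\delta,0)\in Z$.

By Carathéodory's theorem, $(\delta,0)$ is a convex combination of at most $D+2$ of the defining points. Take the direct sum of their networks. Concatenate their vectors, scaled by the square roots of the convex weights. This gives $W$ and unit vectors $\mathbf u,\mathbf v$ with $\mathbf u^TW\mathbf v=\delta$ and $\mathbf u^TF(W)\mathbf v=0$ for all $F\in\mathcal D_{k,N}$.

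Let $V_s=\{F(W)\mathbf v:F\in\mathcal D_{s,N}\}$ for $0\le s\le k$, and let $V_r$ be the whole space. Choose an orthonormal basis adapted to these nested spaces that contains $\mathbf v$ and $\mathbf u$. This is possible because $\mathbf u\perp V_k$. Regard the basis vectors as nodes, with $j=\mathbf v$ and $i=\mathbf u$. The level of a node is the least $s$ for which it lies in $V_s$.

The matrices $C_p$ transform in the same way as $W$ under orthogonal changes of basis. For $|p|\le N$, both $C_p$ and $C_p^T$ map $V_s$ into $V_{s+1}$. The network is therefore layered. ∎

*Proof of Theorem 1.* The inequality $\le$ holds because polynomial measures are $r$-node measures. For the converse, apply Lemma 1 with $\mathcal C=\mathcal W_\epsilon$.

Replace each node $u\ne i,j$ by two nodes $u^+$ and $u^-$ of the same level. Define isometries $Q_\pm$ on the coordinate vectors by
$$Q_\pm e_u=(e_{u^+}-e_{u^-})/\sqrt2,\qquad Q_\pm e_i=e_i,\qquad Q_\pm e_j=\pm e_j.$$
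The networks $W_\pm=Q_\pm WQ_\pm^T$ lie in $\mathcal W_\epsilon$, and their $(i,j)$ entries are $\pm\delta$. They satisfy
$$C_p(W_\pm)=Q_\pm C_p(W)Q_\pm^T+\mathbf 1_{p=0}\,(I-Q_\pm Q_\pm^T).$$
The matrix $I-Q_\pm Q_\pm^T$ has entry $1/2$ between any two copies of the same node $u\ne i,j$, and it is zero elsewhere.

A tuple $(i,j,u_1,\dots,u_{r-2})$ misses at least one of the levels $1,\dots,r-1$. Call the lowest such level its *gap*. Exchange $u^+$ and $u^-$ for all entries below the gap. This map is an involution on tuples.

Now compare the profile of a tuple in $W_+$ with that of its image in $W_-$. The corresponding rows of $Q_\pm$ differ by a sign below the gap and agree above it. All entries across the gap vanish. The profiles therefore agree, and so do the two decks. Every measure errs by at least $\delta$ on one of $W_+$ and $W_-$. ∎

Suppose that $\mathcal C$ is finite, and take $N$ to be the sum of the sizes of its members. The minimal polynomial of the network in Lemma 1 then has degree at most $N$, so this network is layered for all lags. The same proof gives
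$$\mathcal E_r\ge\inf_{F\in\mathcal D_k}\max_{W\in\mathcal C}\|F(W)-W\|\qquad\text{for every finite }\mathcal C\subset\mathcal W_\epsilon. \tag{A1}$$

## Appendix B: Derivation of the optimal measures

Let $\overline{\mathcal D}_c$ be the space of series that agree with members of $\mathcal D_c$ up to arbitrarily large lengths. It is invariant under transposition, and $\overline{\mathcal D}_c\,\overline{\mathcal D}_{c'}\subseteq\overline{\mathcal D}_{c+c'}$. Define
$$\nu_c=\begin{cases}1,&z=0,\\c+1,&0<z<1,\\2,&z=1.\end{cases}$$

**Lemma 2.** *For $p,c\ge1$, there is a power series $g$ of order at least $\max\{p,\nu_c\}$ such that $X^p-g(X)\Sigma Y\in\overline{\mathcal D}_c$.*

*Proof.* For every power series $f=f(X)$, Eq. (3) gives
$$f=f\,(1-\alpha X)\Sigma-f\,(\alpha+\beta X)\Sigma Y.$$
The first term lies in $\overline{\mathcal D}_1$. For $z=0$ and $z=1$, take $f=X^p$, noting that $\alpha=0$ when $z=1$.

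For $0<z<1$, Eq. (5) shows that $1-aK^{-1}=(z/a)X+\cdots$ lies in $\overline{\mathcal D}_1$. Expand $X^p$ in powers of this series. The terms of degree at most $c$ lie in $\overline{\mathcal D}_c$. Take $f$ to be the remainder. ∎

A *nest* is a product
$$(X^{p_1}\Sigma)\cdots(X^{p_s}\Sigma)\ H\ (\Sigma Y^{q_1})\cdots(\Sigma Y^{q_t})$$
with positive exponents, in which the *core* $H$ is a positive power of $X$ or of $Y$. Its *rank* is $s+t$. Its *weight* is the sum of all exponents, including that of the core. The weight equals the order.

Consider a nest of rank $\rho<k$, and apply Lemma 2 or its transpose to the core, with $c=k-\rho$. Modulo $\overline{\mathcal D}_k$, this replaces the nest by a series of nests with rank $\rho+1$, a one-letter core, and strictly greater weight. If the original core has one letter, the weight grows by at least $\nu_{k-\rho}$.

Starting from $X$ and taking $k$ such steps, we express $X$, modulo $\overline{\mathcal D}_k$, by nests of rank $k$ and weight at least
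$$\omega=1+\nu_1+\dots+\nu_k.$$
The order of $\Sigma-1$ is $1$ for $z<1$ and $2$ for $z=1$. In all three cases of Eq. (4),
$$m=\omega+(k-1)\operatorname{ord}(\Sigma-1).$$

Let $\mathcal J$ be the sum of $\mathcal D_k$ and the space of series of order at least $m$. It contains $\overline{\mathcal D}_k$. We show by downward induction on the weight that $\mathcal J$ contains every nest of rank at most $k$ and weight at least $\omega$.

This is immediate for weights of at least $m$. At a smaller weight, the step above handles all ranks below $k$. For rank $k$, single out the factor $\Sigma$ that separates the $X$'s from the $Y$'s, or any factor $\Sigma$ if only one letter occurs. Replace each of the other $k-1$ factors $\Sigma$ by $\Sigma-1$. The result has order at least $m$. When expanded, it equals the original nest plus a combination of nests with the same weight and smaller rank. This completes the induction.

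Hence $X\in\mathcal J$, so some $F\in\mathcal D_k$ has $\operatorname{ord}(F-X)\ge m$.

## Appendix C: Motifs that cannot be cancelled

For each model, we construct a *certificate*. This is a linear functional $\lambda$ that vanishes on $\mathcal D_k$ and on all series of order greater than $m$, but not on $X$. A certificate forces $\operatorname{ord}(F-X)\le m$ for all $F\in\mathcal D_k$, which completes the proof of Theorem 2. For use in Appendix D, we also show that
$$|\lambda(w)|\le e^{O(r\log r)}\quad\text{for every word }w. \tag{C1}$$

### 1. The OUP

Substitute the following matrices for the two letters, and define two vectors:
$$X_0=\begin{pmatrix}0&2\\0&0\end{pmatrix},\quad Y_0=\begin{pmatrix}0&0\\-2&0\end{pmatrix},\quad \mathbf u=\begin{pmatrix}1\\-1\end{pmatrix},\quad \mathbf v=\begin{pmatrix}1\\1\end{pmatrix}.$$
Put $\lambda(w)=\mathbf u^Tw(X_0,Y_0)\mathbf v$ for $|w|\le2k$, and $\lambda(w)=0$ otherwise. Equation (C1) is clear.

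Every word of $F\in\mathcal D_k$ has at most $2k$ runs, and $X_0^2=Y_0^2=0$. Thus $\lambda(F)=\mathbf u^TF(X_0,Y_0)\mathbf v$. The series $\Sigma$ evaluates to
$$I+\tfrac12(X_0+Y_0+X_0Y_0)=-\mathbf v\mathbf u^T.$$
Since $\mathbf u^T\mathbf v=0$, every $C_p$ maps $\mathbf v$ to a multiple of $\mathbf v$. Hence $\lambda(F)=0$, whereas $\lambda(X)=2$.

### 2. The SDD model with $0<z<1$

Fix any $b\in(0,1)$. We use series in new letters $\xi$ and $\eta=\xi^T$, with
$$K=b(1-\xi)^{-1},\qquad X=(K-a)/z.$$
Equation (2) has a unique series solution $S$, and its words have the form $\xi^p\eta^q$. The space $\mathcal D_k$ is spanned by products of at most $k$ factors $K^pS$ and $(K^pS)^T$. For Theorem 2, we take $b=a$, in which case the change of letters preserves order. Appendix D uses another value of $b$.

**A basis.** Put $U=S-1=KSK^T$. The identity $(1-\xi)U(1-\eta)=b^2(1+U)$ reads
$$1=b^{-2}\big((1-b^2)U-\xi U-U\eta+\xi U\eta\big). \tag{C2}$$
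For a word $w$, let $[w]$ be the series obtained by inserting $U$ in the middle of every source $\xi\eta$. The constant term of $U$ is nonzero, so $[w]$ is a nonzero multiple of $w$ plus longer words. Every series therefore has a unique expansion in the $[w]$.

For $p,q\ge1$, write $[p,q]=\xi^pU\eta^q$ and
$$d_{p,q}=[p,q]+\begin{cases}\xi^p,&p\ge q,\\ \eta^q,&p<q.\end{cases}$$
A word with $s$ sources has a unique factorization
$$w=\eta^{q_0}(\xi^{p_1}\eta^{q_1})\cdots(\xi^{p_s}\eta^{q_s})\xi^{p_0},$$
in which only $p_0$ and $q_0$ may be zero. Define
$$d_w=\eta^{q_0}d_{p_1,q_1}\cdots d_{p_s,q_s}\xi^{p_0},\qquad \operatorname{cost}(w)=p_0+q_0+\sum_{l=1}^s\min\{p_l,q_l\}.$$
Below, closure refers to agreement up to arbitrarily large lengths.

**Lemma 3.** *The space $\mathcal D_k$ lies in the closed span of the $d_w$ with $\operatorname{cost}(w)\le k$.*

*Proof.* For $c\ge1$, let $\mathcal T_c$ be the closed span of the powers $\xi^l,\eta^l$ with $0\le l\le c$ and the $d_{p,q}$ with $\min\{p,q\}\le c$. This space is invariant under transposition. Modulo $\mathcal T_c$,
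$$[p,q]\equiv-\xi^p\ \text{ if }q\le c,\qquad [p,q]\equiv-\eta^q\ \text{ if }p\le c. \tag{C3}$$

We first show that $\mathcal D_1\subseteq\mathcal T_1$. Since $U\eta=U-bKS$, we have
$$\xi^p+[p,1]=\xi^p(1-bK)S.$$
The series $1-bK$ is invertible, so $f(\xi)S$ and its transpose lie in $\mathcal T_1$ whenever $f(0)=0$. Equation (C2) then gives $U\in\mathcal T_1$, and hence $S\in\mathcal T_1$.

Next, we show that $\xi\mathcal T_c\subseteq\mathcal T_{c+1}$. Equations (C2) and (C3) give
$$\xi\eta^q=b^{-2}\big((1-b^2)[1,q]-[2,q]-[1,q+1]+[2,q+1]\big)\equiv\eta^q\pmod{\mathcal T_2}.$$
This handles the powers of $\eta$, and the powers of $\xi$ are immediate. If $q\le c$, then $\xi([p,q]+\xi^p)=[p+1,q]+\xi^{p+1}$ lies in $\mathcal T_c$. If $p\le c$, then $\xi([p,q]+\eta^q)\equiv[p+1,q]+\eta^q\equiv0$ modulo $\mathcal T_{c+1}$. By transposition, also $\mathcal T_c\eta\subseteq\mathcal T_{c+1}$.

Finally, consider a product of spanning elements of $\mathcal T_{c_1},\dots,\mathcal T_{c_t}$ with $\sum c_l\le k$. A power of $\xi$ that is not the last factor can be absorbed into the next factor. A power of $\eta$ that is not the first factor can be absorbed into the preceding one. Either operation reduces $t$ without increasing $\sum c_l$. If neither applies, the product is a $d_w$ of cost at most $k$. Induction on $t$ proves the lemma. ∎

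**The certificate.** Let $w$ have $s$ sources, and expand $d_w-[w]$. Each term corresponds to a nonempty set $J$ of blocks in which the pure power replaces $[p_l,q_l]$. Suppose that the term contains $h$ occurrences of $\xi\eta$ with no $U$ in between. Each occurrence uses its own two members of $J$, so $2h\le|J|$.

Insert Eq. (C2) at these $h$ places. The term becomes a combination of series $[w']$, each with $s'=s-|J|+h$ sources. Writing $\Delta=s-s'$, we have
$$\Delta\ge1,\qquad h\le\min\{\Delta,s'\},\qquad|J|\le2\Delta. \tag{C4}$$

We can thus define $\lambda([w])$ by induction on the number of sources, using three rules:

- $\lambda(\xi^{k+1})=1$;
- $\lambda([w])=0$ for every other word of cost greater than $k$;
- $\lambda(d_w)=0$ for every word of cost at most $k$.

**Its length.** Put $\ell_1=2k+1$ and $\ell_{s+1}=\ell_s+k-s+1$, so that $\ell_k=k(k+5)/2$. The only source-free word with $\lambda([w])\ne0$ is $\xi^{k+1}$. Every other word with $\lambda([w])\ne0$ has cost at most $k$, and so it has $1\le s\le k$ sources. We claim that $|w|\le\ell_s$.

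Some $[w']$ in the expansion above has $\lambda([w'])\ne0$. Replacing block $l$ deletes $\min\{p_l,q_l\}$ letters, and inserting Eq. (C2) deletes none. Each block outside $J$ costs at least one. Therefore
$$|w|-|w'|\le\sum_{l\in J}\min\{p_l,q_l\}\le k-(s-|J|)=k-s'+h.$$
If $s'=0$, then $h=0$ and $|w|\le2k+1\le\ell_s$. Otherwise, induction and Eq. (C4) give
$$|w|\le\ell_{s'}+k-s'+\Delta=\ell_{s'+1}+\Delta-1\le\ell_s.$$

It follows that $\lambda$ extends to all series and vanishes on those of order greater than $\ell_k=m$. It vanishes on $\mathcal D_k$ by Lemma 3, and $\lambda(X)=b/z$.

**Its size.** The absolute values of the coefficients in Eq. (C2) sum to at most $B=4/b^2$. Let $\mu_s$ be the maximum of $|\lambda([w])|$ over words with $s$ sources. At most $k^{2\Delta}$ nonempty sets $J$ have $|J|\le2\Delta$. Hence $\mu_0=1$ and
$$\mu_s\le\sum_{\Delta=1}^s(Bk^2)^\Delta\mu_{s-\Delta},$$
which gives $\mu_s\le(2Bk^2)^s$. Also $\mu_s=0$ for $s>k$. Inserting Eq. (C2) at every source of a word yields $|\lambda(w)|\le(2B^2k^2)^k$. This proves Eq. (C1).

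### 3. The VAR(1) model

We repeat the construction with the letters $X,Y$. Let $[w]$ now insert $\Sigma$ at each source, and replace Eq. (C2) by $1=\Sigma-X\Sigma Y$. For $p,q\ge0$,
$$C_p=[p+1,1]+X^p,\qquad C_{-q}=[1,q+1]+Y^q.$$

Call $w$ *admissible* if it is a concatenation of at most $k$ blocks of the form $X^{p+1}Y$ or $XY^{q+1}$. Let $d_w$ be the corresponding product of factors $C_p$ and $C_{-q}$. These products span $\mathcal D_k$.

Expanding $d_w-[w]$ again gives Eq. (C4). We may therefore define $\lambda$ by $\lambda(X)=1$, by $\lambda([w])=0$ for all other inadmissible words, and by $\lambda(d_w)=0$ for admissible words.

Replacing a block deletes two letters, so $|w|\le|w'|+2|J|$. Suppose that $\lambda([w])$ and $\lambda([w'])$ are nonzero. If $s'=0$, then $w'=X$ and $|w|\le2s+1\le4s-1$. Otherwise, induction gives $|w|\le4s'-1+4\Delta=4s-1$. Thus $\lambda$ vanishes on series of order greater than $4k-1$. The size estimate holds with $B=2$. ∎

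## Appendix D: Derivation of the bias bounds

### 1. From certificates to networks

Let $\mathcal V$ be the set of words with at most $2k$ runs, each of length at most $m$. Then $|\mathcal V|\le2(m+1)^{2k}$.

For $w\in\mathcal V$, let $P_w$ be a weighted path on the nodes $0,\dots,|w|$. Its $l$th edge points from $l$ to $l-1$ if the $l$th letter is $X$, and in the opposite direction otherwise. Give weight $1/2$ to the first and last edges of each run and weight $1$ to all other edges. The matrix $P_w$ is nilpotent. Its row and column sums are at most one, so $\|P_w\|\le1$.

**Lemma 4.** *Let $G=\sum G_ww$ be a series whose words have at most $2k$ runs, and let $t>0$. Put $M=\max_{w\in\mathcal V}\|G(tP_w)\|$ and $\Lambda=2km+1$. Then*
$$|G_w|\,t^{|w|}\le(8\Lambda)^{2k}M\qquad\text{for all }w\in\mathcal V.$$

*Proof.* The $(0,|w|)$ entry of $G(tP_w)$ is a finite sum over walks between the ends of the path, where a step may follow or oppose an edge. The straight walk spells $w$, and the product of its weights in $P_w$ is at least $16^{-k}$. Every other walk uses every edge, so its product of weights is no larger.

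At most $\Lambda^d$ walks reverse direction exactly $d$ times. Each reversal causes a change of letter, and the walk must also pass through every change of letter in $w$. Such a walk therefore spells a word with at least $d$ more runs than $w$. Its runs follow directed paths, so they have length at most $m$.

Let $g_h$ be the maximum of $|G_w|t^{|w|}$ over words in $\mathcal V$ with at least $2k-h$ runs. We obtain
$$g_h\le16^kM+\sum_{d=1}^h\Lambda^dg_{h-d}.$$
By induction, $g_h\le16^kM(2\Lambda)^h$. Take $h=2k$. ∎

Apply Lemma 4 to $G=F-X$, where $F\in\mathcal D_k$. A certificate satisfies $|\lambda(G)|=|\lambda(X)|$, and only words in $\mathcal V$ of length at most $m$ contribute to $\lambda(G)$. For $t\le1$, it follows that
$$\max_{w\in\mathcal V}\|G(tP_w)\|\ge\frac{|\lambda(X)|\,t^m}{|\mathcal V|\,(8\Lambda)^{2k}\max_w|\lambda(w)|}. \tag{D1}$$
This holds with either pair of letters, where we substitute $tP_w$ for $X$ or for $\xi$, respectively. By Eq. (A1), the right-hand side is a lower bound on $\mathcal E_r$ whenever the resulting networks lie in $\mathcal W_\epsilon$.

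### 2. Proof of Theorem 3

The upper bound follows from Theorem 2 and absolute convergence at $\epsilon=1/2$. The lower bound follows from Eq. (D1) with the letters $X,Y$ and $t=\epsilon$.

For the last assertion, apply Lemma 1 to the finite class $\{tP_w:w\in\mathcal V\}$. It gives a network $W$ that is layered for all lags, with $\|W\|\le t$ and $W_{ij}\ge ct^m$. The constant $c>0$ and a bound $n_0$ on the size of $W$ are independent of $t$.

Let $\Pi$ be the $2\times2$ matrix with all entries $1/2$, and put
$$W'=W\otimes\Pi-\operatorname{diag}(W)\otimes(I-\Pi).$$
This network has zero diagonal and norm at most $t$. It is layered, because its two terms act on orthogonal subspaces and a diagonal network has diagonal covariances. The copies of $j$ have edges of weight $W_{ij}/2$ to the copies of $i$. Choose one copy of each, and call them $j$ and $i$ again.

Let $R_+$ and $R_-$ be the entrywise positive and negative parts of $W'$, and define
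$$\widetilde W=\begin{pmatrix}R_+&R_-\\R_-&R_+\end{pmatrix}.$$
This network is nonnegative and has no self-loops. It is orthogonally similar to $|W'|\oplus W'$, where $|W'|=R_++R_-$. Its norm is therefore at most $\sqrt{2n_0}\,t$, and we choose $t=\epsilon/\sqrt{2n_0}$.

Label its nodes $u^\sigma$ with $\sigma=\pm1$. Then
$$C_p(\widetilde W)_{u^\sigma v^{\sigma'}}=\tfrac12C_p(|W'|)_{uv}+\tfrac12\sigma\sigma'C_p(W')_{uv}.$$
Reversing all signs below the gap of a tuple preserves its profile. The pairs $(i^+,j^+)$ and $(i^+,j^-)$ thus have the same deck. The first is an edge of weight $W_{ij}/2$, and the second is a non-edge. ∎

### 3. Proof of Theorem 4

**Part (a).** Let $b=a(1-\theta^2)$ and $\xi=I-bK^{-1}$. Direct expansion gives
$$(K-bI)^T(K-bI)-\theta^2K^TK=(1-\theta^2)\big((K-aI)^T(K-aI)-a^2\theta^2I\big).$$
Since $a\theta=z\epsilon$, we have $\|W\|\le\epsilon$ if and only if $K$ is invertible and $\|\xi\|\le\theta$.

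For the lower bound, we may thus substitute $\xi=\theta P_w$. Use the certificate of Appendix C 2 with this value of $b$. Equations (C1) and (D1) give
$$\mathcal E_r\ge\theta^{(r-1)(r+4)/2}e^{-O(r\log r)}.$$

For the upper bound, the relations $K(I-\xi)=bI$ and $I=S-KSK^T$ give
$$K=b\sum_{l=0}^c\xi^l+K\xi^{c+1}S-\big(K^2\xi^{c+1}S\big)K^T.$$
Subtracting Eq. (6), we find
$$K-\hat K_c=-K^2\xi^{c+1}S\,(K-\hat K_{c-1})^T,\qquad K-\hat K_0=K\xi.$$
Put $\gamma=a+z\epsilon<1$. Then $\|K\|\le\gamma$ and $\|S\|\le(1-\gamma^2)^{-1}$, so
$$\|K-\hat K_k\|\le\theta^{r(r+1)/2}(1-\gamma^2)^{-k}.$$

Because $\theta<1$, the power series in $W$ for each negative power of $K$ converges uniformly on $\mathcal W_\epsilon$. By Eq. (5) and induction, $\hat K_k$ is a uniform limit of members of $\mathcal D_k$. Dividing the last bound by $z$ therefore bounds $\mathcal E_r$.

**Part (b).** For $z=0$, apply Eqs. (C1) and (D1) with $t=\epsilon$ and $m=2k$.

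For $z>1/(1+\epsilon)$, put $t=z\epsilon-a>0$. Each choice $K=tP_w$ gives a network in $\mathcal W_\epsilon$. As a space of functions of $K$, the space $\mathcal D_k$ is the same for all $z>0$. We can thus use the VAR(1) certificate in the letters $K,K^T$, with $4k-1$ in place of $m$. In both cases, $\mathcal E_r\ge e^{-O(r\log r)}$.

For the upper bound, there are constants $0<\sigma_-\le\sigma_+$ such that $\sigma_-I\preceq\Sigma\preceq\sigma_+I$ on $\mathcal W_\epsilon$. For $z>0$, this follows from $I\preceq S\preceq(1-\gamma^2)^{-1}I$. For $z=0$, the formula $\Sigma=2\int_0^\infty e^{-2t}e^{tW}e^{tW^T}dt$ gives $\sigma_\pm=1/(1\mp\epsilon)$. The measure
$$\sigma_+^{-1}C_1\sum_{l<k}(I-\Sigma/\sigma_+)^l=W-W(I-\Sigma/\sigma_+)^k$$
lies in $\mathcal D_k$ and has bias at most $\epsilon(1-\sigma_-/\sigma_+)^k$. ∎
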